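\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\ver}{vert}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\jump}{jump}
\DeclareMathOperator{\coll}{coll}

\begin{document}
\title{The size of cylindrical algebraic decompositions with respect to the number of monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Equational constraints (ECs) allow a cylindrical algebraic decomposition (CAD) to have fewer cells. England and Davenport argued that, given $\ell$ suitable ECs in $n$ variables, the cell count is bounded by a power of the input degree with exponent about $\ell^2 2^{n-\ell-1}$.

We show that for sparse input the degree can be removed from the bound. Suppose that the real solutions of the ECs form a set of dimension at most $k$, that there are $m$ other polynomials, and that the ECs together with any one of these contain at most $t$ monomials. Then in every variable ordering there is a truth-invariant CAD with at most $(m+1)^{2^k-1}2^{O(4^k(n+t)^2)}$ cells. No primitivity, well-orientedness or genericity is assumed. For $n\ge 4k+2$ we give inputs with $t\le 3n$ which need $2^{n2^{k-1}}$ cells in a given ordering. The results concern the number of cells, and we do not bound the time needed to find them.
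\end{abstract}

\section{Introduction}

A \emph{cylindrical algebraic decomposition} (CAD) partitions $\R^n$ into connected semi-algebraic cells, stacked over the cells of a CAD of $\R^{n-1}$. It depends on a variable ordering $x_1\prec\dots\prec x_n$. It is \emph{truth-invariant} for a formula if the solution set of that formula is a union of cells. Collins \cite{Col75} devised CAD in order to eliminate quantifiers over the reals. There the quantifiers constrain the ordering, so we treat the coordinates as fixed.

For $m$ polynomials of degree $d$, McCallum's projection \cite{McC98} leads to a bound of $(md)^{2^n-1}$ cells, up to a factor depending on $n$. Doubly exponential growth is unavoidable \cite{DH88,BD07}. Savings are possible when the formula has \emph{equational constraints} (ECs), that is, polynomial equations which it implies. England, Bradford and Davenport \cite{EBD15} used $\ell$ ECs to lower the exponent of $m$. England and Davenport \cite{ED16} then used Gr\"obner bases to lower the exponent of $d$, and sketched a bound of order
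\begin{equation}\label{eq:old}
m^{2^{n-\ell}-2}\; d^{\,\frac12(\ell^2+\ell+2)2^{n-\ell}-O(\ell^2)}.
\end{equation}
Their ECs must be primitive and must determine the last $\ell$ variables, and the input must be well-oriented.

The degree governs the complex solutions of a system. The real solutions are also governed by the number of monomials, as Descartes' rule and Khovanskii's theory of fewnomials \cite{Kho91} show. We ask whether the number of monomials can take the place of $d$ in (\ref{eq:old}), while the saving from the ECs is kept. The following notion covers sparse and dense input together.

\begin{definition}
A set of real polynomials in $x_1,\dots,x_n$ has \emph{type} $(\delta,t)$, where $\delta\ge1$, if there are $t$ monomials, of any degrees, such that each polynomial of the set can be written with total degree at most $\delta$ in $x_1,\dots,x_n$ and these monomials.
\end{definition}

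\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\phi$ be a quantifier-free formula in $x_1\prec\dots\prec x_n$ with polynomials $f_1,\dots,f_\ell$, $g_1,\dots,g_m$, where each $f_i=0$ is an EC. Suppose that
\[
V=\{x\in\R^n: f_1(x)=\dots=f_\ell(x)=0\}
\]
has dimension at most $k$, where $0\le k\le n$, and that $\{f_1,\dots,f_\ell\}$ and each $\{f_1,\dots,f_\ell,g_i\}$ have type $(\delta,t)$. Then $\phi$ has a truth-invariant CAD whose number of cells is at most
\begin{equation}\label{eq:new}
(m+1)^{2^k-1}\; 2^{c\,4^k(n+t)^2}\; \delta^{\,c\,2^k(n+t)}.
\end{equation}
\end{theorem}

In the setting of \cite{ED16} we may take $k=n-\ell$, and the bounds compare as follows.
\begin{itemize}
\item Polynomials with $t$ monomials in all have type $(1,t)$. The last factor of (\ref{eq:new}) is then $1$, so the bound is independent of the degree. It is doubly exponential in $k$ alone.
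\item The ECs may be imprimitive, nullified or in any position relative to the ordering. Only the dimension of their \emph{real} solution set matters.
\item Dense polynomials of degree $d$ in each variable have type $(nd,0)$, which gives $d$ the exponent $O(n2^k)$. This improves on (\ref{eq:old}) only when $\ell^2$ is large compared with $n$.
\item The exponent of $m$ is one higher than in (\ref{eq:old}). Under our hypotheses this is necessary already for $k=1$, since $m$ points cut a line into $2m+1$ cells.
\end{itemize}

Extra variables do not enter the double exponent. We can therefore replace monomials by additions, and dispense with explicit ECs.

\begin{corollary}\label{cor:add}
Let $\phi$ be a quantifier-free formula in $n$ variables whose solution set has dimension at most $k$. Suppose its $m$ polynomials can be computed from the variables and real constants with $a$ additions or subtractions in all, and any number of multiplications. Then in every ordering $\phi$ has a truth-invariant CAD with $2^{O(4^k(n+m+a)^2)}$ cells.
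\end{corollary}

We also prove a lower bound for sparse input.

\begin{theorem}\label{thm:low}
For $n\ge 2k+2$ there is a conjunction of $n-k$ equations in $n$ ordered variables, with at most $3n$ monomials in all and a solution set of dimension $k$, for which every truth-invariant CAD has at least $2^{(n-2k-1)2^k}$ cells.
\end{theorem}

So for systems of equations with $t\le 3n$ and $n\ge4k+2$, the logarithm of the number of cells needed in the worst case lies between $\frac12 n2^k$ and $O((n2^k)^2)$.

Section \ref{sec:bg} fixes terminology and reviews earlier work. Section \ref{sec:growth} introduces a class of sets which stays sparse under the operations that CAD requires, and Section \ref{sec:cad} builds projection and lifting on it. Section \ref{sec:ex} works through two examples, the second of which proves Theorem \ref{thm:low}. The cells are counted in Section \ref{sec:count}, and Section \ref{sec:disc} lists open questions.

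\section{CAD with respect to sparse equational constraints}\label{sec:bg}

\subsection{Terminology}

We write $\pi_j$ for projection to the first $j$ coordinates. Continuous semi-algebraic functions $\xi_1<\dots<\xi_r$ on a connected semi-algebraic set $\sigma$, with $r\ge0$, define a \emph{stack} over $\sigma$. Its cells are their graphs, called \emph{sections}, and the $r+1$ bands into which these cut $\sigma\times\R$, called \emph{sectors}. The CAD of $\R^0$ has one cell, and a CAD of $\R^j$ consists of a stack over each cell of a CAD of $\R^{j-1}$.

For a compact semi-algebraic set $A\subset\R^{j-1}\times\R$, the fibre $A_x=\{y:(x,y)\in A\}$ is a finite union of points and closed intervals. Its boundary points, including its isolated points, are its \emph{endpoints}.

Limits of non-empty compact sets are taken in the Hausdorff metric. Every bounded sequence of such sets has a convergent subsequence. A bounded sequence $X_\nu$ converges to $X$ precisely when points of the $X_\nu$ accumulate only on $X$ and the distance from each point of $X$ to $X_\nu$ tends to $0$.

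\subsection{Brief summary of earlier work}

The use of ECs was proposed by Collins \cite{Col98} and justified by McCallum \cite{McC99,McC01}. The analyses of \cite{EBD15,ED16} are brought together in \cite{EBD20}, and the role of primitivity is examined in \cite{DE16}. Multivariate resultants are used in \cite{DEMU}, where it is observed that the degrees of the discriminants remain uncontrolled. Recent advances in projection theory include \cite{DEM26,MBM}. These methods work with resultants or elimination ideals. Section \ref{sec:ex1} shows why that ties the cell count to the degree.

A second line of work regards sparse polynomials as exponential or Pfaffian functions. The o-minimality of the real exponential field \cite{Wil96} gives cell decompositions whose size does not depend on the exponents \cite{vdD98}, though without an explicit bound. Gabrielov and Vorobjov \cite{GV01} decompose restricted sub-Pfaffian sets, after a linear change of coordinates, into a number of cells doubly exponential in $n^3$. That bound was lowered in \cite{PV03}, and remains doubly exponential in the number of variables. The closest work to ours is that of Binyamini and Vorobjov \cite{BV22}. They keep the coordinates, and obtain an effective bound whose dependence on the number of variables is not made explicit. Their restricted setting does not treat monomials of unbounded degree near the coordinate hyperplanes or at infinity.

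Several of our ingredients are borrowed. Approximation by smooth hypersurfaces followed by passage to a limit is the method of Wilkie \cite{Wil99}; see also Gabrielov's limit sets \cite{Gab03}. Lemma \ref{lem:crit} is a Sard theorem in the spirit of Yomdin \cite{Yom83} and Ioffe \cite{Iof07}, proved with a penalty function as in \cite{Eke74}. An induction on dimension using fibre products of pairs appears in \cite{BV22}. Lifting trivially away from the ECs comes from \cite{EBD15}. Giving each addition its own variable is classical; see \cite{Ris85}.

\subsection{Results that we use}

A \emph{semi-algebraic family} is a collection of fibres of one semi-algebraic set. We use freely the following standard facts \cite{BCR98,vdD98}: curve selection; Sard's theorem; semi-algebraic choice and the monotonicity theorem, both uniformly in families; the $C^1$-smoothness of a semi-algebraic map off a set of lower dimension; and $\dim(\overline X\setminus X)<\dim X$ for non-empty $X$. If $X\subset\R^p$ is semi-algebraic with $\dim X\le e$, then some linear map $\R^p\to\R^e$ is finite-to-one on $X$, by Noether normalisation of its Zariski closure. We also need two deeper results.

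\begin{proposition}[\cite{Bro92}; see also \cite{vdD05,LS04}]\label{prop:haus}
Let $X_1,X_2,\dots$ be non-empty compact sets of dimension at most $e$ from one semi-algebraic family, converging to $X$. Then $X$ is semi-algebraic and $\dim X\le e$.
\end{proposition}

\begin{proposition}[{\cite{Kho91}; see \cite[Corollary 3.3]{GV04}}]\label{prop:khov}
Let $h_1,\dots,h_r$ be linear forms on $\R^N$. The common zero set in $\R^N$ of finitely many polynomials of degree at most $D$ in $e^{h_1},\dots,e^{h_r}$ has at most $2^{r(r-1)/2}(2D)^N(2ND)^r$ connected components.
\end{proposition}

\section{Controlling growth in the number of monomials}\label{sec:growth}

\subsection{Limits of sparse systems}

A resultant of sparse polynomials is usually dense, so we never eliminate a variable. Each set will instead be kept as a limit of images of solution sets of sparse systems in more variables. Fix an integer $d$ bounding the exponents of the monomials which give the input its type. It will not occur in any estimate.

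\begin{definition}
Let $N\ge1$ and $D\ge4$. An \emph{$(N,D)$-system} is a finite system of equations in $z\in\R_{>0}^N$, given by polynomials of degree at most $D$ in $z_1^{\pm1},\dots,z_N^{\pm1}$ and a common list of at most $N$ monomials $z^\alpha$ with $\alpha\in\{0,\dots,d\}^N$.

A \emph{basic $(N,D)$-set} is a set $\Lambda(Z)\subset\R^p$, where $\Lambda$ is affine and $Z$ is a non-empty compact set which is the solution set of such a system. An \emph{$(N,D)$-set} is a limit of basic $(N,D)$-sets, or is empty.
\end{definition}

From here on, the degree of an equation is meant in this sense. We make four observations.
\begin{itemize}
\item We may increase $N$, by adding an unknown $z'$ with the equation $z'=1$.
\item An unknown which occurs only polynomially and stays bounded need not be positive, since translating it does not raise degrees.
\item If a compact set is defined by equations and weak inequalities, each inequality $P\ge0$ costs one unknown: replace it by $P=(z'-R)^2$ with $R$ large.
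\item The basic $(N,D)$-sets in $\R^p$ lie in one semi-algebraic family. Indeed there are finitely many lists of monomials, and for each list the equations come from a finite-dimensional vector space.
\end{itemize}
For compact $X\subset\R^a\times\R^b$, put $X^*=\{(x,v)\in X:v\ne0\}$ and
\[
\fr(X)=\{x\in\R^a:(x,0)\in\overline{X^*}\}.
\]

\begin{lemma}\label{lem:ops}
Let $X$ be an $(N,D)$-set.
\begin{enumerate}
\item[(a)] $X$ is semi-algebraic, and has at most $\beta(N,D):=2^{5N^2}(2ND)^{4N}$ connected components.
\item[(b)] Affine images and limits of $(N,D)$-sets are $(N,D)$-sets. The product of $X$ and an $(N',D)$-set is an $(N+N',D)$-set.
\item[(c)] If $h$ is a polynomial of degree at most $2$, then $X\cap\{h=0\}$ is an $(N+1,D)$-set. In particular so is the intersection of $X$ with an affine subspace.
\item[(d)] $\fr(X)$ is an $(N+1,D)$-set, and is empty or of smaller dimension than $X$.
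\end{enumerate}
\end{lemma}

\begin{proof}
Empty sets need no argument. Let $X=\lim X_\nu$ with the $X_\nu$ basic.

(a) Proposition \ref{prop:haus} shows that $X$ is semi-algebraic. In the coordinates $\log z_i$, Proposition \ref{prop:khov} with $r=3N$ shows that $X_\nu$ has at most $\beta(N,D)$ components. Take disjoint open neighbourhoods of the components of $X$. For large $\nu$ they cover $X_\nu$ and each meets it. So the same bound holds for $X$.

(b) Affine maps and products commute with limits. A limit of limits is a limit, by a diagonal choice.

(c) Put $X'=X\cap\{h=0\}$ and let $\rho_\nu$ be the distance between $X_\nu$ and $X$. Let $\eta_\nu$ be the maximum of $h^2$ on the closed $\rho_\nu$-neighbourhood of $X'$, so that $\eta_\nu\to0$. The basic $(N+1,D)$-set $X_\nu\cap\{h^2\le\eta_\nu\}$ comes within $\rho_\nu$ of every point of $X'$, and these sets accumulate only on $X'$.

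(d) As $X$ is closed, $\fr(X)\times\{0\}=\overline{X^*}\setminus X^*$, which gives the dimension. As $\eta\to0^+$, the slices $X\cap\{|v|^2=\eta\}$ accumulate only on $\fr(X)\times\{0\}$. By curve selection each point of this set is the end of an arc in $X^*$, and $|v|^2$ takes all small positive values on any final piece of that arc. So the slices converge to $\fr(X)\times\{0\}$, and (b) and (c) apply.\qed
\end{proof}

\subsection{Nearly critical points in place of discriminants}

A map $L:X\to\R^q$ is \emph{open at} $x_0$ if it sends every neighbourhood of $x_0$ in $X$ to a neighbourhood of $L(x_0)$ in $\R^q$. The next lemma encloses the points where this fails. It matters for our bound that it uses only one copy of the system for $X$.

\begin{lemma}\label{lem:crit}
Let $X\subset\R^p$ be an $(N,D)$-set and let $L:\R^p\to\R^q$ be linear, with $q\ge1$. There is an $(N+p+q+2,\,3D)$-set $\crit_L(X)\subset X$ which contains every point at which $L|_X$ is not open, and whose image under $L$ has dimension at most $q-1$.
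\end{lemma}

\begin{proof}
We may assume that $X$ is not empty.

\emph{Smoothing.} Let $Z$ be the solution set behind a basic $(N,D)$-set, and let $F$ be the sum of the squares of its equations. Put $P=R-\sum_i(z_i+z_i^{-1})$, with $R$ so large that $P>0$ on $Z$. For $\varepsilon>0$ put
\[
G=F-\varepsilon P,\qquad \Sigma=\{z\in\R_{>0}^N:G(z)=0\}.
\]
Then $P>0$ on $\Sigma$, and $\Sigma$ is a closed subset of the compact set $\{P\ge0\}$. It is the level set $F/P=\varepsilon$, so by Sard's theorem $\nabla G\ne0$ on $\Sigma$ for all small $\varepsilon$.

As $\varepsilon\to0$, the sets $\Sigma$ accumulate only on $Z$, since $F\le\varepsilon R$ on them. Conversely $G<0$ on $Z$. As $F$ is a non-zero Laurent polynomial, there are points with $F>0$ arbitrarily near each point of $Z$, and at such a point $G>0$ for small $\varepsilon$. Hence $\Sigma\to Z$. We can therefore write $X=\lim\Lambda_\nu(\Sigma_\nu)$, where $\Sigma_\nu=\{G_\nu=0\}$ is compact, $G_\nu$ has degree at most $2D$, and $\nabla G_\nu\neq0$ on $\Sigma_\nu$.

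\emph{Definition of the set.} Let $J_\nu$ be the linear part of $\Lambda_\nu$. For $\eta>0$, let $K_{\nu,\eta}$ consist of those $z\in\Sigma_\nu$ for which there are $\lambda\in\R^q$, $\mu\in\R^p$ and $\kappa\in\R$ with
\begin{equation}\label{eq:lag}
|\lambda|^2=1,\qquad |\mu|^2\le\eta^2,\qquad J_\nu^{T}(L^{T}\lambda+\mu)=\kappa\,\nabla G_\nu(z).
\end{equation}
The solutions $(z,\lambda,\mu,\kappa)$ form a compact set. It is non-empty, as we see by maximising a coordinate of $L\Lambda_\nu$ on $\Sigma_\nu$. The operator $z_i\,\partial/\partial z_i$ multiplies each monomial by a constant, so $\nabla G_\nu$ has degree at most $2D+1$ and needs no new monomials. Thus $Y_{\nu,\eta}=\Lambda_\nu(K_{\nu,\eta})$ is a basic $(N+p+q+2,3D)$-set.

Let $Y_\eta$ be the limit of a subsequence of $(Y_{\nu,\eta})_\nu$. Let $Y=\crit_L(X)$ be the limit of a subsequence of $Y_1,Y_{1/2},Y_{1/3},\dots$. This is an $(N+p+q+2,3D)$-set contained in $X$.

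\emph{It contains the required points.} Suppose that $L|_X$ is not open at $x_0$, and fix $\eta$. For every small $\rho>0$ there is a point $u\in\R^q$ with $|u-Lx_0|<\eta\rho/2$ such that $Lx\ne u$ whenever $x\in X$ and $|x-x_0|\le\rho$. Let $x_\nu=\Lambda_\nu(z_\nu)$ minimise
\[
\Phi(x)=|Lx-u|+\frac{\eta}{2\rho}|x-x_0|^2
\]
over $\Lambda_\nu(\Sigma_\nu)$. Any accumulation point $x$ of the $x_\nu$ lies in $X$ and has $\Phi(x)\le\Phi(x_0)<\eta\rho/2$. It therefore satisfies $|x-x_0|<\rho$ and $Lx\ne u$. So $x_\nu$ satisfies these two conditions for all large $\nu$. Then $\Phi$ is differentiable at $x_\nu$, with gradient $L^T\lambda+\mu$, where
\[
\lambda=\frac{Lx_\nu-u}{|Lx_\nu-u|},\qquad \mu=\frac{\eta}{\rho}(x_\nu-x_0).
\]
Lagrange's rule gives (\ref{eq:lag}) at $z_\nu$, so $x_\nu\in Y_{\nu,\eta}$. Since $\rho$ is arbitrarily small, $x_0\in Y_\eta$. This holds for every $\eta$, so $x_0\in Y$.

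\emph{Dimension of the image.} Choose $\nu_r$ and $\eta_r\to0$ with $Y_{\nu_r,\eta_r}\to Y$, and put $U_r=L(Y_{\nu_r,\eta_r})$. Semi-algebraic choice, with the coefficients of the systems and of the affine maps as parameters, gives maps $\zeta_r:U_r\to K_{\nu_r,\eta_r}$ such that $\chi_r=\Lambda_{\nu_r}\circ\zeta_r$ satisfies $L\chi_r(u)=u$. The graphs of the $\chi_r$ lie in one semi-algebraic family.

At almost every point of $U_r$ the map $\zeta_r$ is $C^1$, and its derivative is tangent to $\Sigma_{\nu_r}$. Pairing (\ref{eq:lag}) with that derivative gives $\lambda^T+\mu^T d\chi_r=0$, and hence $\|d\chi_r\|\ge1/\eta_r$.

The sets $U_r$ and the maps $\chi_r$ are uniformly bounded. On each line parallel to an axis, each coordinate of $\chi_r$ is monotone on a uniformly bounded number of pieces. Integrating each partial derivative along such lines shows that $\int_{U_r}\|d\chi_r\|$ is bounded independently of $r$. Hence the volume of $U_r$ tends to $0$.

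By Proposition \ref{prop:haus}, along a subsequence the boundaries of the $U_r$ converge to a compact set of dimension at most $q-1$. If $L(Y)$ had dimension $q$, it would contain a closed ball of positive radius disjoint from that set. For large $r$ this ball would meet $U_r$ and miss its boundary, and so would lie in $U_r$. This contradicts the volume estimate.\qed
\end{proof}

\section{CAD by projection of sets}\label{sec:cad}

Let $\phi$ be as in Theorem \ref{thm:main}. If $V$ is empty one cell suffices, so assume it is not. In place of projection polynomials we construct finite lists $\cA_n,\dots,\cA_0$, where $\cA_j$ consists of compact subsets of $\R^j$. We call these sets \emph{members}, and give each a \emph{rank} in $\{0,\dots,k\}$. Put
\[
N_s=2^s(7n+t+14)-(4n+10),\qquad D_s=9^s(2n+2)\delta,
\]
so that $N_0=3n+t+4$ and $N_{s+1}=2N_s+4n+10$. The construction maintains the following property, in which the complexity of a member depends on its rank and not on the number of projections made.
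\begin{quote}
$(\ast)$ A member of $\cA_j$ of rank $s$ is an $(N_s,D_s)$-set of dimension at most $k-s$.
\end{quote}

\subsection{The initial sets}\label{sec:init}

Let $\theta:\R^n\to(-1,1)^n$ apply $x\mapsto x/(1+|x|)$ to each coordinate. For $g\in\{0,g_1,\dots,g_m\}$ let $\Gamma_g$ be the closure of
\[
\{(\theta(x),g(x)) : x\in V,\ |g(x)|\le1\}.
\]
It has dimension at most $k$, and we claim that it is an $(N_0-1,D_0)$-set.

Write $x_j=\epsilon_jz_j$ with $\epsilon_j\in\{-1,0,1\}$ and $z_j>0$, and consider the conditions
\begin{gather*}
\epsilon_j^3=\epsilon_j,\qquad w_j(1+z_j)=\epsilon_jz_j\qquad(1\le j\le n),\\
f_1(x)=\dots=f_\ell(x)=0,\qquad v=g(x),\qquad v^2\le1,\qquad \textstyle\sum_j(z_j+z_j^{-1})\le R.
\end{gather*}
Each of the $t$ monomials $x^\alpha$ equals $z^\alpha$ times a monomial of degree at most $2n$ in $\epsilon$. So the degrees are at most $D_0$. There are $3n+1$ unknowns and two inequalities, and the solution set is compact. Its projections to $(w,v)$ increase with $R$, and their union is dense in $\Gamma_g$. This proves the claim.

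The list $\cA_n$ has one member of rank $0$, namely $\widehat V=\overline{\theta(V)}=\pi_n(\Gamma_0)$. Its members of rank $1$ are the following subsets of $\widehat V$:
\[
S_i=\fr(\Gamma_{g_i})\quad(1\le i\le m),\qquad W_j=\widehat V\cap\{w_j^2=1\}\quad(1\le j\le n).
\]
Property $(\ast)$ follows from Lemma \ref{lem:ops} and the inclusion $W_j\subset\widehat V\setminus\theta(V)$. When $k=0$ the $S_i$ and $W_j$ are empty, and we omit them.

\subsection{Projection}\label{sec:proj}

Suppose $\cA_j$ is given, with $j\ge1$, and write $\pi=\pi_{j-1}$. First put $\pi(A)$ into $\cA_{j-1}$, with the rank of $A$, for every $A\in\cA_j$. Then do the following for $s=0,\dots,k-1$ in turn.

For each $C\in\cA_{j-1}$ of rank $s$, use $(\ast)$ to fix a linear map $L:\R^{j-1}\to\R^{k-s}$ which is finite-to-one on $C$. This map is auxiliary, and does not alter the coordinates of the CAD. For $A,B\in\cA_j$, call $(C,A,B)$ \emph{admissible} if either
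\begin{itemize}
\item[(i)] $A$ and $B$ both have rank less than $s$; or
\item[(ii)] $A$ has rank $s$, $B$ has rank at most $s$, and $C$ is the member $\pi(A)$.
\end{itemize}
For an admissible triple put
\[
T=\{(x,y,y'):x\in C,\ y\in A_x,\ y'\in B_x\},
\]
and let $T'=\crit_{(Lx,y)}(T)$ and $T''=\crit_{(Lx,y')}(T')$. Here each subscript denotes a linear function of $(x,y,y')$. Now add the following sets to $\cA_{j-1}$, with rank $s+1$:
\begin{align*}
\ver(A)&=\fr\{(x,\,y-y'):y,y'\in A_x\},\\
\sing(C)&=\fr\{(x,\,x-x'):x,x'\in C,\ Lx=Lx'\},\\
\jump(C,A,B)&=\pi(\crit_{Lx}(T)),\\
\coll(C,A,B)&=\fr\{(x,\,y-y'):(x,y,y')\in T''\}.
\end{align*}
The first is taken for all $A\in\cA_j$ of rank $s$, the second for all $C\in\cA_{j-1}$ of rank $s$, and the last two for all admissible triples.

Two properties follow at once from the definition of $\fr$. The set $\ver(A)$ contains every $x$ for which $A_x$ is infinite. The map $L|_C$ is injective near every point of $C\setminus\sing(C)$. The other two sets will detect jumps in a fibre and collisions of endpoints. Each new member lies in $C$ or in $\pi(A)$, so by induction every member of $\cA_j$ lies in $\pi_j(\widehat V)$.

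\begin{lemma}\label{lem:proj}
The projection preserves $(\ast)$.
\end{lemma}

\begin{proof}
This is clear for the members $\pi(A)$. Consider the new members of rank $s+1$, and put $e=k-s$.

By Lemma \ref{lem:ops}, $\ver(A)$ and $\sing(C)$ are $(2N_s+2,D_s)$-sets. In case (i), $T$ is an affine image of a linear slice of $C\times A\times B$, and $N_s+2N_{s-1}\le2N_s$. In case (ii) the condition $x\in C$ is redundant, so $A\times B$ suffices. In both cases $T$ is a $(2N_s+1,D_s)$-set. Each use of Lemma \ref{lem:crit} has $p,q\le n+1$, so it adds at most $2n+4$ to $N$ and triples $D$. Hence $\jump$ and $\coll$ are $(2N_s+4n+10,\,9D_s)$-sets, as required.

For the dimensions we use the following remark. If $X,X'\subset\R^{j-1}\times\R$ have dimension at most $e$, then so does $\{(x,y-y'):y\in X_x,\ y'\in X'_x\}$. Indeed, the points $x$ at which $X_x$ or $X'_x$ is infinite form a set of dimension at most $e-1$, and over the rest of $\pi(X)$ the fibres are finite.

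The remark and Lemma \ref{lem:ops}(d) give $\dim\ver(A)\le e-1$. The set to which $\fr$ is applied in $\sing(C)$ is finite-to-one over $C$, so $\dim\sing(C)\le e-1$. Since $L$ is finite-to-one on $C$, Lemma \ref{lem:crit} gives $\dim\jump(C,A,B)\le e-1$. For the same reason, the projection of $T'$ to $(x,y)$ and the projection of $T''$ to $(x,y')$ have dimension at most $e$. As $T''\subset T'$, the remark and Lemma \ref{lem:ops}(d) give $\dim\coll(C,A,B)\le e-1$.\qed
\end{proof}

\subsection{Lifting}

\begin{lemma}\label{lem:lift}
Let $\sigma\subset\R^{j-1}$ be a connected semi-algebraic set which is contained in or disjoint from each member of $\cA_{j-1}$. Then the endpoints of the fibres $A_x$, for $A\in\cA_j$ and $x\in\sigma$, form the sections of a stack over $\sigma$. Each $A\cap(\sigma\times\R)$ is a union of cells of this stack.
\end{lemma}

\begin{proof}
Call $A\in\cA_j$ \emph{active} if it meets $\sigma\times\R$, in which case $\sigma\subset\pi(A)$. We may assume some member is active. Let $s$ be the largest rank of a member containing $\sigma$. If $s=k$ then $\sigma$ is a point and there is nothing to prove, so let $s<k$. Active members have rank at most $s$, and $\sigma$ avoids all members of rank $s+1$.

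Let $A,B$ be active, possibly equal, with the rank of $A$ at least that of $B$. If $A$ has rank $s$, let $C=\pi(A)$. Otherwise let $C$ be any member of rank $s$ containing $\sigma$. Then $(C,A,B)$ is admissible and $\sigma\subset C$. Fix $x_0\in\sigma$.

\emph{The fibres vary continuously.} Let $y_0\in A_{x_0}$ and $y_0'\in B_{x_0}$. Since $x_0\notin\jump(C,A,B)$, the map $Lx$ on $T$ is open at $(x_0,y_0,y_0')$. So for $x\in\sigma$ close to $x_0$ there is a point $(\tilde x,y,y')\in T$ close to $(x_0,y_0,y_0')$ with $L\tilde x=Lx$. Since $x_0\notin\sing(C)$, we have $\tilde x=x$. Thus every point of $A_{x_0}$ is approached by $A_x$ as $x\to x_0$ in $\sigma$. As $A$ is compact, $A_x\to A_{x_0}$.

\emph{Endpoints do not collide.} Let $x\in C$, and let $y$ and $y'$ be endpoints of $A_x$ and $B_x$ respectively. The point $x$ is isolated in its fibre under $L|_C$, and there are values arbitrarily near $y$ which are not in $A_x$. So the map $(Lx,y)$ on $T$ is not open at $(x,y,y')$, and this point lies in $T'$. Likewise the map $(Lx,y')$ is not open there on $T$, and hence not on the subset $T'$. So $(x,y,y')\in T''$. Since $x_0\notin\coll(C,A,B)$, the non-zero differences $y-y'$ of such endpoints are bounded away from $0$ for $x$ near $x_0$.

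\emph{Conclusion.} Let $\xi_1(x)<\dots<\xi_{r(x)}(x)$ be the endpoints of all active fibres. The \emph{pattern} of $x$ records $r(x)$, and which of these points and of the open intervals between them lie in which $A_x$. Let $x_\nu\to x_0$ in $\sigma$. The endpoints are bounded and do not collide, so only finitely many patterns occur. Every subsequence thus has a further subsequence with constant pattern along which the $\xi_i(x_\nu)$ converge, to distinct limits. By continuity of the fibres, each $A_{x_0}$ is formed from these limits according to the same pattern. So the limits are the $\xi_i(x_0)$, and $x_0$ has that pattern. Therefore the pattern is locally constant and the $\xi_i$ are continuous. They are semi-algebraic, and $\sigma$ is connected, so the lemma follows.\qed
\end{proof}

Starting from $\R^0$, Lemma \ref{lem:lift} produces CADs $\cD_0,\dots,\cD_n$ such that every member of $\cA_j$ is a union of cells of $\cD_j$. It remains to undo the map $\theta$.

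\begin{lemma}\label{lem:back}
The formula $\phi$ has a truth-invariant CAD with at most $|\cD_n|$ cells.
\end{lemma}

\begin{proof}
A section of $\cD_j$ lies in a member, and hence in $\pi_j(\widehat V)$. So it is the projection of a cell of $\cD_n$ contained in $\widehat V$. That cell is contained in or disjoint from $W_j$. The function defining the section is therefore either constant with value $\pm1$, or has all its values in $(-1,1)$. By induction on $j$, the non-empty intersections of cells of $\cD_j$ with $(-1,1)^j$ form a cylindrical decomposition of this open cube. The map $\theta$ acts by an increasing semi-algebraic homeomorphism on each coordinate, so their preimages for $j=n$ form a CAD of $\R^n$.

As $V$ is closed, $\theta^{-1}(\widehat V)=V$ and
\[
\theta^{-1}(S_i)=\{g_i=0\}\cap\overline{V\cap\{g_i\ne0\}}.
\]
These sets are unions of cells. On cells outside $V$ the formula is false. Let $\tau\subset V$ be a cell. If $\tau\subset\theta^{-1}(S_i)$, then $g_i=0$ on $\tau$. Otherwise the zero set of $g_i$ in $\tau$ is both open and closed in $\tau$. In either case $g_i$ has constant sign on the connected set $\tau$. So the truth of $\phi$ is constant on $\tau$.\qed
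\end{proof}

\begin{remark}
For integer input the cells can be described with integer polynomials. Regard the real coefficients in their descriptions as parameters. That these descriptions define a truth-invariant CAD is a first-order condition over $\mathbb Q$, so it also holds for some real algebraic values of the parameters. Such values are themselves definable over $\mathbb Z$.
\end{remark}

\section{Worked examples}\label{sec:ex}

\subsection{Elimination depends on the degree}\label{sec:ex1}

Take $d$ odd, the ordering $x\prec y$, and the formula
\[
y^d-1=0\ \land\ y^2-xy+1=0,
\]
which has four monomials. Its complex solutions are $(\omega+\omega^{-1},\omega)$ with $\omega^d=1$. Their first coordinates are all real, and take $(d+1)/2$ distinct values. Every polynomial in $x$ alone which lies in the ideal vanishes at these values. This applies to the resultant, and to the univariate element of the lexicographic Gr\"obner basis used in \cite{ED16}. Either one cuts the line into at least $d+2$ cells.

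The only real solution is $(2,1)$. Here $k=0$, each of our lists has a single point as its only member, and the CAD of Section \ref{sec:cad} has five cells for every $d$. So Theorem \ref{thm:main} could not come from a finer analysis of the algorithm in \cite{ED16}.

\subsection{A sparse system which needs many cells}

\begin{proof}[of Theorem \ref{thm:low}]
Put $r=n-2k-1$, $\Delta=2^r$ and $c_j=\Delta^{2^{j-1}}$. Take the variables $x_1\prec\dots\prec x_{k+1}$, followed by $v_1,\dots,v_k$ and $y_1,\dots,y_r$. Let $h_j$ be the affine function with $h_j(1)=1$ and $h_j(c_j)=-1$. Consider the $n-k$ equations
\begin{gather*}
y_i^2=y_i\quad(1\le i\le r),\qquad (v_j-1)(v_j-c_j)=0\quad(1\le j\le k),\\
x_1+\sum_{j=1}^k h_j(v_j)\,x_{j+1}=v_1\cdots v_k\sum_{i=1}^r2^{i-1}y_i.
\end{gather*}
They contain at most $3r+4k+2\le3n$ monomials. The connected components of the solution set are affine spaces of dimension $k$. They are indexed by $b\in\{0,1\}^k$, where $v_j=c_j^{b_j}$, and by $u=\sum_i2^{i-1}y_i\in\{0,\dots,\Delta-1\}$. With $[b]=\sum_jb_j2^{j-1}$, the component $(b,u)$ projects onto the hyperplane
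\[
x_1+\sum_{j=1}^k(-1)^{b_j}x_{j+1}=u\,\Delta^{[b]}
\]
of $\R^{k+1}$.

Take any truth-invariant CAD. Cells are connected, so each component is a union of cells. Intersections and projections of unions of cells are again unions of cells. Now choose a value $u_b$ for each $b$. Intersect the chosen hyperplanes in pairs whose indices $b$ differ only in the last place, and project to $\R^k$. This gives hyperplanes of the same form with the right-hand sides averaged. After $k$ such rounds we reach the point
\[
x_1=2^{-k}\sum_b u_b\,\Delta^{[b]},
\]
which must be a cell of the CAD of $\R^1$. By uniqueness of expansions in base $\Delta$, the $\Delta^{2^k}=2^{r2^k}$ choices give distinct points.\qed
\end{proof}

\section{The effect on complexity}\label{sec:count}

\subsection{Counting the members}

Put $M_0=1$, $M_1=7n(m+1)$, and $M_{s+1}=7nM_s^2$ for $s\ge1$. We claim that each $\cA_j$ has at most $M_s$ members of rank at most $s$.

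There is one member of rank $0$. Each of the $n$ projection steps creates four members of rank $1$, so at most $1+m+5n\le M_1$ members have rank at most $1$. For $s\ge1$, the number of members of rank $s+1$ created in one step is at most
\[
2M_s+2M_sM_{s-1}^2+2M_s^2\le6M_s^2.
\]
Since $M_s+6nM_s^2\le M_{s+1}$, the claim follows. Table \ref{tab:growth} collects the bounds so far.

\begin{table}[ht]
\caption{Upper bounds for the members of any one list $\cA_j$, by rank.}\label{tab:growth}
\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\textbf{Rank} & \textbf{Dimension} & \textbf{Number} & $N$ & $D$\\
\hline
$0$ & $k$ & $1$ & $3n+t+4$ & $(2n+2)\delta$\\
$1\le s\le k$ & $k-s$ & $(49n^2(m+1))^{2^{s-1}}$ & $2^s(7n+t+14)$ & $9^s(2n+2)\delta$
\end{tabular}
\end{center}
\end{table}

\subsection{Counting the cells}

Multiplying the largest stack sizes over all $n$ levels would put an extra factor $n$ into each exponent. We instead take one factor for each rank. Put $\beta_s=\beta(N_s+1,D_s)$. By Lemma \ref{lem:ops}, if we fix some coordinates in a member of rank at most $s$, the resulting set has at most $\beta_s$ components.

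\begin{lemma}\label{lem:count}
We have $|\cD_n|\le 2^{n+k+2}\prod_{s=0}^k 20\,M_s\,\beta_s^2$.
\end{lemma}

\begin{proof}
Fix a sample point in every cell. The \emph{depth} of a cell of $\cD_j$ is the largest rank of a member of $\cA_j$ containing it, or $-1$ if there is none. For $\tau\in\cD_n$ put $\tau_j=\pi_j(\tau)$. Members project to members of the same rank, so the depths of $\tau_0,\dots,\tau_n$ are non-increasing. There are at most $2^{n+k+2}$ such sequences of depths. We fix one and count the cells $\tau$ which have it.

Split $0,\dots,n$ into maximal runs $[a_q,b_q]$ of constant depth $s_q$, where $s_1>\dots>s_p$. For $s_q\ge0$, let $A_q$ be a member of rank $s_q$ containing $\tau_{b_q}$. Which one to take is settled below.

\emph{Within a run.} Let $s_q\ge0$ and $a_q<j\le b_q$. The member $\pi_j(A_q)$ contains $\tau_j$, and has finite fibres over $\tau_{j-1}$. This is clear if $s_q=k$. Otherwise it holds because $\tau_{j-1}$ avoids $\ver(\pi_j(A_q))$, which has rank $s_q+1$. So each such $\tau_j$ is a section, and $\tau_{b_q}$ has exactly one point $w$ above the sample point $x$ of $\tau_{a_q}$.

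The point $w$ is isolated among the points of $A_q$ above $x$. If not, there would be a sequence of such points tending to $w$ and first differing from it in the same coordinate $j$. Then $\pi_j(A_q)$ would have an infinite fibre over a point of $\tau_{j-1}$. Hence, given $\tau_{a_q}$ and $A_q$, there are at most $\beta_{s_q}$ possibilities for $\tau_{b_q}$. If $s_q=-1$, then $\tau_{b_q}$ is the whole cylinder over $\tau_{a_q}$, and there is one possibility.

\emph{Between runs.} Let $q<p$, and now let $x$ be the sample point of $\tau_{b_q}$. The cell $\tau_{a_{q+1}}$ may be the lowest in its stack. Otherwise there is a member $B_q$ such that the cell is either the section through an endpoint of $(B_q)_x$, or the sector just above that section. The projection of $B_q$ contains $\tau_{b_q}$, so $B_q$ has rank at most $s_q$. Given $\tau_{b_q}$ and $B_q$, there are at most $4\beta_{s_q}$ possibilities for $\tau_{a_{q+1}}$.

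\emph{Choosing the members.} We choose them in the order $q=p,\dots,1$. If $s_p\ge0$, there are at most $M_{s_p}$ possibilities for $A_p$. For $q<p$, write $s=s_q$. One of five cases applies.
\begin{enumerate}
\item The cell $\tau_{a_{q+1}}$ is the lowest in its stack. Only $A_q$ has to be specified.
\item $B_q$ has rank $s$. Take its projection as $A_q$, so that only $B_q$ has to be specified.
\item $B_q$ has rank less than $s$, and $s_{q+1}\le s-2$. Specify both members, in at most $M_sM_{s-1}$ ways.
\end{enumerate}
In the remaining cases $s_{q+1}=s-1\ge0$. The member $A'=\pi_{a_{q+1}}(A_{q+1})$ is already known, has rank $s-1$ and contains $\tau_{a_{q+1}}$.
\begin{enumerate}
\setcounter{enumi}{3}
\item $A'_x$ is finite. Then $\tau_{a_{q+1}}$ is the section through an endpoint of $A'_x$. Take $B_q=A'$, and specify only $A_q$.
\item $A'_x$ is infinite. Then $\ver(A')$ has rank $s$ and contains $x$, so it contains $\tau_{b_q}$. Take $A_q=\ver(A')$, and specify only $B_q$.
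\end{enumerate}
Each case other than the third has at most $M_s$ possibilities. So step $q$ has at most $5\prod_{s_{q+1}<i\le s_q}M_i$ possibilities in all. The ranges of $i$ for different $q$ are disjoint, and none includes $s_p$. Multiplying these counts by the factors $\beta_{s_q}$ and $4\beta_{s_q}$ gives the bound.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
By Lemma \ref{lem:back} it is enough to evaluate the bound of Lemma \ref{lem:count}. The recurrence for $M_s$ gives
\[
\prod_{s=0}^kM_s\le\bigl(49n^2(m+1)\bigr)^{2^k-1}.
\]
We also have $N_s+1=O(2^s(n+t))$ and $\log(D_s/\delta)=O(s+n)$, so
\[
\beta_s\le 2^{O(4^s(n+t)^2)}\,\delta^{O(2^s(n+t))}.
\]
Summing the geometric series in the exponents gives (\ref{eq:new}). The remaining factors, which involve neither $m$ nor $\delta$, are absorbed into its middle factor.\qed
\end{proof}

\begin{proof}[of Corollary \ref{cor:add}]
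We may assume $k\le n$. Introduce a variable $y_r$ for the result of the $r$th addition or subtraction. It satisfies an equation expressing it as a sum of two terms, each a constant times a monomial in $x,y_1,\dots,y_{r-1}$. Each polynomial $g_i$ of $\phi$ becomes a single term in $(x,y)$. Next introduce variables $u_i,\epsilon_i$ with
\[
u_i^2g_i=\epsilon_i,\qquad(1-\epsilon_i^2)\,u_i=0,\qquad(1-\epsilon_i^2)\,g_i=0.
\]
Over each $x\in\R^n$ these equations have a finite non-empty set of solutions, and in all of them $\epsilon_i$ is the sign of $g_i(x)$. By interpolation there is a polynomial $H(\epsilon)$ of degree at most $2m$ whose zeros in $\{-1,0,1\}^m$ are the sign vectors satisfying $\phi$. Add the equation $H=0$.

The whole system has $n+a+2m$ variables and type $(2m+3,\,2a+m)$. Its solution set projects finite-to-one onto that of $\phi$, and so has dimension at most $k$. Apply Theorem \ref{thm:main} to this system, with the new variables ordered last. The induced CAD of $\R^n$ is truth-invariant for $\phi$ and has the stated size.\qed
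\end{proof}

\section{Discussion}\label{sec:disc}

We have shown that the number of cells needed for a truth-invariant CAD can be bounded by counting monomials, or additions, with a double exponent that depends only on the real dimension left by the ECs. Three questions remain.

\begin{itemize}
\item Can a CAD of this size be found efficiently?
\end{itemize}
Our construction passes to convergent subsequences, and we have no bound on running time. The polynomials which describe the cells may also have high degree and many terms, so an efficient algorithm would probably need another way of representing cells.

\begin{itemize}
\item Can $4^k$ be replaced by $2^k$ in (\ref{eq:new})?
\end{itemize}
Our systems have only $O(2^k(n+t))$ unknowns and monomials. The square comes entirely from the factor $2^{r(r-1)/2}$ in Proposition \ref{prop:khov}. Lemma \ref{lem:count} holds with any bound on the number of components in place of $\beta$, so a better fewnomial bound would carry over directly. Theorem \ref{thm:low} shows that no base below $2$ is possible.

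\begin{itemize}
\item Can the exponent of $\delta$ be lowered to $O(2^k(n-k+t))$ when $k<n$?
\end{itemize}
This would give a single bound which is also competitive with (\ref{eq:old}) for dense input with few ECs. Our fibre products duplicate every unknown, and the shared coordinates would have to be counted only once.

\end{document}
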